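# Lower bounds on the size of linear and penalized programs for partial identification in instrumental variable models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard linear program for bounding causal effects in an instrumental variable model grows exponentially with the supports of the variables. This article shows how much of this growth reformulation or path sampling can remove. It considers all programs with a separable convex objective and linear constraints in which the data enter through the right-hand side. Suppose each variable takes $n$ values and each first-stage path crosses every treatment level at most $k$ times, where $k$ lies between an absolute constant and $n^{1/8}$. Then $n^{O(k)}$ variables suffice for sharp bounds, and $n^{\Omega(k)}$ are necessary for large $n$. Every smaller valid program returns an almost trivial bound on some data that almost point identify the counterfactual mean, even under monotone treatment response. Without shape restrictions, the smallest exact linear program has size $2^{\Theta(n)}$. No complexity-theoretic hypothesis is used.

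## 1 Introduction

Since Balke and Pearl (1997), sharp bounds in instrumental variable models have been computed by optimizing over distributions of response types. If the outcome, treatment and instrument take $q$, $r$ and $s$ values, there are $q^r r^s$ types. Gunsilius (2019) calls this growth the curse of cardinality, and proposes to ease it by solving a penalized program on a random sample of response paths. Costa and Gunsilius (2026) use discretization and entropy regularization instead.

The question left open is how small a good program can be. Existing lower bounds count inequalities in a fixed set of variables. Song, Guo, Chan and Richardson (2024) find the exponentially many nonredundant inequalities on the joint law of the potential outcomes. Boushehrian, Badri, Akbari and Kiyavash (2026) show that exponentially many inequalities on the observable law are needed even for a binary treatment. Such counts do not exclude a small program with auxiliary variables. For a binary treatment, for example, $O(q^2s)$ variables suffice.

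This article proves a lower bound that allows arbitrary auxiliary variables and arbitrary separable convex penalties, provided the data enter only through the right-hand side. The bound already applies to programs that merely aim to be informative. Below the size threshold, a valid program reports almost all of $[0,1]$ on some data for which the identified set is almost a point.

A network-flow program matches the exponent up to a constant factor in two regimes.

- On a common grid of $n$ points, with first-stage paths that cross each treatment level at most $k$ times, the optimal size is $n^{\Theta(k)}$ for $k_0\le k\le n^{1/8}$. Here $k_0$ is an absolute constant.
- With an unrestricted first stage, large $q$ and $s$, and $q\ge\min\{r,s\}^8$, it is $\exp\Theta(\min\{s,r\log q\})$ up to polynomial factors.

Both statements hold with or without monotone outcome paths. The two monotonicity assumptions in the application of Gunsilius (2019) therefore play different computational roles. A monotone first stage removes the curse of cardinality, while a monotone second stage does not.

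The proof uses methods from the theory of extended formulations, especially Göös, Lovett, Meka, Watson and Zuckerman (2016) and Kothari, Meka and Raghavendra (2017). Section 3.2 says which steps come from that literature.

Section 2 introduces the model and the class of programs. Section 3 states the upper bound (Proposition 1), the main lower bound (Theorem 1) and their consequences. Section 4 applies them to path sampling, and Section 5 concludes. All proofs are in the appendix.

## 2 Setup and examples

### 2.1 The model considered

The instrument takes values $z\in\{1,\dots,s\}$, the treatment $x\in\{1,\dots,r\}$, and the outcome $y\in\{1/q,2/q,\dots,1\}$. A *type* $w$ consists of a first-stage path $z\mapsto X_z(w)$ and a second-stage path $x\mapsto Y_x(w)$. A *population* is a law $P_W$ on types, with $W$ independent of $Z$. Its *data* are the conditional probabilities of $(Y,X)$ given $Z$:
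$$
f=E_{P_W}[f_W],\qquad f_w(y,x\mid z)=\mathbb 1\{X_z(w)=x,\ Y_x(w)=y\}.
$$
The target is the counterfactual mean $E_{P_W}[Y_r]$.

Assumptions are imposed by excluding paths. For $1\le k\le s$, let $\mathcal W_k$ be the set of types such that, for every $x$, the sequence $\mathbb 1\{X_z(w)\le x\}$, $z=1,\dots,s$, changes value at most $k$ times. Monotone first stages satisfy this with $k=1$, and $k=s$ is no restriction. Let $\mathcal W_k^\uparrow\subset\mathcal W_k$ consist of the types whose second stage is nondecreasing. Continuity imposes nothing further, since paths on a grid can be interpolated linearly.

Given one of these models, $f$ is *compatible* if some population on the model generates it. The sharp lower bound $V_*(f)$ is the least value of the target among those populations.

### 2.2 The programs considered

A *program of size* $m$ has the form
$$
V(f)=\min\Big\{\sum_{i=1}^m\phi_i(\mu_i):\ \mu\in\mathbb R^m,\ A\mu=Bf\Big\}.\tag{1}
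$$
The functions $\phi_i:\mathbb R\to\mathbb R\cup\{+\infty\}$ are convex, and the minimum is assumed to be attained whenever the program is feasible. The matrices $A,B$ and the functions $\phi_i$ are arbitrary but do not depend on $f$. Constant right-hand sides are included, because $f(\cdot,\cdot\mid z)$ sums to one. The program is *linear* if each $\phi_i$ is linear on $[0,\infty)$ and infinite elsewhere.

A program is a *valid lower program* for a model if $V(f)\le E_{P_W}[Y_r]$ for every population on the model and its data $f$. A *valid upper program* reports $1-V(f)$, where $V$ satisfies the same condition for $1-Y_r$.

### 2.3 Examples

**Example 1: Response types and inequalities.** The Balke–Pearl program is linear and valid. So is any relaxation that optimizes over the law of the potential outcomes subject to a fixed subset of the inequalities of Song et al. (2024).

**Example 2: Path sampling.** Section 4 of Gunsilius (2019) draws $l$ types from a law $P_0$ and solves
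$$
\min_{\mu\ge0,\ \mathbf 1'\mu\le1}\ \Xi'\mu+\frac\lambda2\|\Theta\mu-F\|_2^2.\tag{2}
$$
Here $\Xi$ lists the values of $Y_r$, the columns of $\Theta$ are the conditional distribution functions of the sampled types, and $F$ is that of the data. With a variable for each residual and one slack variable, (2) is a random program of size $l+qrs+1$.

**Example 3: Entropy penalties.** A relative entropy penalty with a fixed reference measure is separable and convex. Adding it to a program of the form (1) preserves that form.

## 3 The formal results

### 3.1 An upper bound

A first-stage path is determined by its sublevel sets $\{z:X_z\le x\}$. One can therefore build a type treatment by treatment, remembering only the current set and outcome. The standard conversion of such a recursion into a flow (Martin, Rardin and Campbell 1990) gives part (i) below. Part (ii) is a known formulation; see Song et al. (2024).

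**Proposition 1 (Exact programs).**

(i) For each of the models $\mathcal W_k$ and $\mathcal W_k^\uparrow$, a linear program of size at most $rq^2\min\{3^s,\,4(es/k)^{2k}\}$ computes $V_*$.

(ii) If $k=s$, so does a linear program of size at most $q^r(rs+1)$.

The same holds for the sharp upper bound.

### 3.2 The lower bound

Define
$$
H=\min\Big\{k\log\frac{es}{k},\ \ \min\{k,r,q^{1/8}\}\log q\Big\}.
$$

**Theorem 1 (Small valid programs are uninformative on some data).** There are absolute constants $c,C>0$ with the following property. Let $0<\varepsilon<1/2$, let $q,s\ge n_0(\varepsilon)$, and let $y^*\ge\varepsilon$ be a point of the outcome grid. Consider any nonempty collection of lower and upper programs that are valid for $\mathcal W_k^\uparrow$ and have total size at most $q^{-C}e^{cH}$. Then some population on $\mathcal W_k^\uparrow$ has data $f$ such that:

(i) every population that generates $f$, with or without shape restrictions, satisfies $|E[Y_r]-y^*|\le q^{-1/2}$;

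(ii) at $f$, every lower program in the collection reports at most $\varepsilon$, and every upper program reports at least $1-\varepsilon$.

Validity for a larger model implies validity for $\mathcal W_k^\uparrow$, so the theorem also covers $\mathcal W_k$. Because it applies to collections, it allows the researcher to choose the best program from a fixed menu after seeing the data.

**Intuition for Theorem 1 and comparison to other approaches.** The treatments are placed at the vertices of an expander graph. The outcome at a vertex encodes the flow along its edges. The instrument reveals that, for almost everyone, neighboring vertices agree and flow is conserved at each vertex. Hence the amount entering the graph equals the amount leaving it. A final group of instrument values turns this equality into $Y_r=y^*$.

The deduction needs a constant fraction of the graph. There is a signed measure on types that reproduces the data, is nonnegative on every small part of the graph, and makes the two amounts independent. The dual solution of a small program cannot rule out this signed measure.

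The use of dual solutions to factor a slack matrix goes back to Yannakakis (1991). Signed measures of this kind come from Grigoriev (2001). Flow constraints on expanders, composed with two-party functions, were used for extension complexity by Göös, Jain and Watson (2018). Lemma 2 is a version of the rectangle theorems of Göös et al. (2016) and Kothari et al. (2017). It uses their notion of blockwise density, with a short direct induction.

Three further steps are needed here. The constraints must be encoded in data that the model really generates, with a single counterfactual mean as the target. Each crossing must carry up to about $\log(s/k)$ bits, so that the exponent matches Proposition 1. Finally, the argument must handle convex penalties.

### 3.3 Matching bounds

Fix $0\le\delta<1/2$ and one of the models $\mathcal W_k$, $\mathcal W_k^\uparrow$. Let $m_\delta$ be the least size of a program with $|V(f)-V_*(f)|\le\delta$ for all compatible $f$. Validity is not required. The constant $1/2$ has error at most $1/2$, so the range of $\delta$ cannot be enlarged.

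**Corollary 1 (Optimal size).** Let $q$ and $s$ be sufficiently large in terms of $\delta$.

(i) If $q=r=s=n$ and $k_0\le k\le n^{1/8}$, then $m_\delta=n^{\Theta(k)}$. Both $k_0$ and the implied constants are absolute.

(ii) If $k=s$ and $q\ge\min\{r,s\}^8$, then $H=\min\{s,r\log q\}$ and
$$
q^{-C}e^{cH}\le m_\delta\le(qrs)^2e^{2H}.
$$

On a common grid without restrictions, Theorem 1 gives only $\exp\Omega(n^{1/8}\log n)$. For exact linear programs, a reduction to the theorem of Rothvoss (2017) closes the gap.

**Proposition 2 (Exact linear programs on a common grid).** Let $q=r=s=n$, with no shape restrictions. The smallest linear program that equals $V_*$ on all compatible data has size $2^{\Theta(n)}$.

## 4 Practical implications

A sampled program need not be valid, and its guarantee usually concerns one data set at a time. The lower bound extends to this setting.

**Corollary 2 (Random programs).** Fix $0\le\delta<1/2$ and one of the models $\mathcal W_k$, $\mathcal W_k^\uparrow$, with $q,s$ sufficiently large in terms of $\delta$. Let $V$ be a random program of size at most $m$ whose law does not depend on the data, and let $K\ge1$. Suppose that for every compatible $f$,
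$$
|V(f)|\le K\ \text{ almost surely},\qquad |E\,V(f)-V_*(f)|\le\delta.
$$
Then $mK^2\ge q^{-C-2}e^{cH}$.

For (2) one may take $K=1+\lambda qrs$. For any fixed $P_0$ and $\lambda$, a worst-case bias of at most $\delta$ therefore requires
$$
(l+qrs+1)(1+\lambda qrs)^2\ge q^{-C-2}e^{cH}.
$$
This is consistent with the $l^{-1/2}$ rates of Gunsilius (2019, Theorem 1) and Akchen and Mišić (2020). Those rates compare the sample with populations whose density relative to $P_0$ is bounded, and their constants depend on that bound. When $H/\log(qrs)\to\infty$, no choice of $P_0$ turns them into guarantees for the sharp bound in which both the constants and the penalty are polynomial in the grid size.

With a monotone first stage, sampling can be avoided. The sublevel sets are then initial segments of $\{1,\dots,s\}$. The monotone model in the application of Gunsilius (2019) has 17 grid points per variable and $\binom{33}{16}^2>10^{18}$ types. The network of Proposition 1, restricted to initial segments, represents all their mixtures with at most $17\cdot153\cdot171=444{,}771$ variables.

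## 5 Conclusion

In the regimes of Corollary 1, elementary reformulations attain the best possible exponent up to a constant factor among programs of the form (1). Accepting any fixed error below $1/2$ does not change its order. On a common grid, that order is set by how often first-stage paths cross a treatment level.

The results are worst-case and asymptotic, and the constants in the proof are far from practical values. They do not cover semidefinite programs or methods that construct their columns from the data. For approximate bounds, the right exponent remains open on a common grid when $k$ is much larger than $n^{1/8}$, and also for binary outcomes.

## A Proofs

### A.1 Proof of Proposition 1

(i) Let $\mathcal S$ be the family of subsets of $\{1,\dots,s\}$ whose indicator changes at most $k$ times. Then $|\mathcal S|=2\sum_{j\le k}\binom{s-1}{j}\le2(es/k)^k$.

Form a network with source $(0,\emptyset,1/q)$ and nodes $(x,S,y)$ for $1\le x\le r$ and $S\in\mathcal S$. In the last layer require $S=\{1,\dots,s\}$. Join $(x-1,S,y)$ to $(x,S',y')$ if $S\subseteq S'$. For $\mathcal W_k^\uparrow$, also require $y\le y'$. There are at most $rq^2\min\{3^s,|\mathcal S|^2\}$ arcs.

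Read such an arc as "$Y_x=y'$, and $X_z=x$ for $z\in S'\setminus S$". Routes from the source to the last layer then correspond bijectively to the types of the model. Both $f_w$ and $Y_r(w)$ are sums of contributions from the arcs of the route. Unit flows in an acyclic network are exactly the mixtures of routes. Optimizing over unit flows that reproduce $f$ therefore gives the sharp bounds.

(ii) Use a variable $\pi(g)$ for each admissible second-stage path $g$, and variables $\pi(g,x\mid z)$. Impose $\sum_x\pi(g,x\mid z)=\pi(g)$ and $\sum_{g:g(x)=y}\pi(g,x\mid z)=f(y,x\mid z)$. Every population gives a nonnegative solution. Conversely, a nonnegative solution gives a population by drawing $g$ from $\pi$ and then drawing the $X_z$ independently given $g$. The target is $\sum_g\pi(g)g(r)$. ∎

### A.2 Proof of Theorem 1

Throughout, $q$ and $s$ are large in terms of $\varepsilon$.

#### Part 1: Parameters and a signed density

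Fix a prime $p\ge4/\varepsilon$. Let $Q=p^b$ be its largest power not exceeding $q^{0.29}$, so that $Q\ge q^{0.28}$. Put
$$
L=\min\{Q,\lfloor s/k\rfloor+1\},\qquad J=\lceil\log Q/\log L\rceil .
$$
Let $M$ be the largest even integer not exceeding $\min\{r-1,\ q^{1/8},\ k\log L/(24\log Q)\}$. Then $MJ\le k/12$. Since $\log L\ge0.28\min\{\log q,\log(es/k)\}$, we also have $M\log q\ge H/100-3\log q$.

Take $c=10^{-7}$ and $C\ge5$. The total size of the collection is then at most
$$
q^{M/10^5-C+1}\le q^{M/10^5-4}.\tag{3}
$$
The total size is at least one, so a large $C$ forces $M$ to exceed any given absolute constant.

A random cubic graph is, with probability tending to one, 3-connected (Wormald 1981) and has at least $2|S|/11$ edges leaving every set $S$ of at most half its vertices (Bollobás 1988). Fix such a graph $G$ on $\{1,\dots,M\}$. Orient its edge set $\mathcal E$ arbitrarily and write $N=|\mathcal E|=3M/2$. Set $d=\lfloor M/50\rfloor\ge M/100$ and $\theta=2Q^{-0.01}$. For large $q$,
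$$
4p^2MQ^3\le\varepsilon q,\qquad NpQ^{-0.48}\le\theta\le\tfrac12,\qquad p^M\theta^d\le q^{-M/10^5}.\tag{4}
$$

For $\zeta\in\mathbb F_p^{\mathcal E}$ and $t=(t_1,t_2)\in\mathbb F_p^2$, the imbalance at a vertex $v$ is
$$
g_v=\sum_{e\text{ into }v}\zeta_e-\sum_{e\text{ out of }v}\zeta_e+t_1\mathbb 1\{v=1\}-t_2\mathbb 1\{v=2\}.
$$
Thus $\sum_vg_v=t_1-t_2$. With $\omega=e^{2\pi i/p}$, define
$$
D_t(\zeta)=\sum_{\psi\in\mathbb F_p^M:\ |\operatorname{supp}\psi|<M/2}\omega^{\sum_v\psi_vg_v}.
$$
This function is real, because the index set is closed under negation, and $|D_t|\le p^M$.

**Lemma 1.** Let $\zeta$ be uniform.

(a) If $I\subseteq\mathcal E$ and $|I|\le2d$, then $E[D_t\mid\zeta_I]\ge0$.

(b) If $I$ consists of the three edges at $v$, then $E[D_t\mid\zeta_I]=p\,\mathbb 1\{g_v=0\}$. In particular, $E[D_t]=1$.

(c) If $t_1=t_2$, then (b) also holds for $D_t^*=p^{M-1}\mathbb 1\{g_v=0\text{ for all }v\}$.

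*Proof.* Averaging over $\zeta_e$ removes the term indexed by $\psi$ unless $\psi$ agrees at the two ends of $e$. So conditioning on $\zeta_I$ retains exactly those $\psi$ that are constant on the components of $G-I$.

In (a), expansion shows that the components with at most $M/2$ vertices have total size at most $11|I|<M/2$. Hence one component has more than $M/2$ vertices. The retained $\psi$ are those that vanish on it and are constant on the other components. They form a subspace, and the sum of a character over a subspace is nonnegative.

In (b), the components are $\{v\}$ and its complement. The retained $\psi$ are the multiples of the indicator of $v$, which gives the formula.

For (c), write $D_t^*=p^{-1}\sum_{\psi\in\mathbb F_p^M}\omega^{\sum_v\psi_vg_v}$. The retained $\psi$ are those of (b) plus constants. A constant does not change the term, since $\sum_vg_v=0$. ∎

#### Part 2: The signed density is almost nonnegative on product sets

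Let $\mathbb U=\mathbb F_p^b$. For $h,\beta\in\mathbb U^{\mathcal E}$, put $\zeta_e=\langle h_e,\beta_e\rangle$. Write $\rho$ for the uniform probability of a set. Expectations over $h$ and $\beta$ are uniform and independent.

**Lemma 2.** For all $t$ and all $\mathcal A,\mathcal B\subseteq\mathbb U^{\mathcal E}$,
$$
E\big[\mathbb 1_{\mathcal A}(h)\mathbb 1_{\mathcal B}(\beta)D_t(\zeta)\big]\ge-p^M\theta^d\sqrt{\rho(\mathcal A)\rho(\mathcal B)}.
$$

*Proof.* We prove a stronger claim. Fix $I\subseteq\mathcal E$ and the values $\zeta_I$, and let $\mathcal A,\mathcal B\subseteq\mathbb U^{\mathcal E\setminus I}$. The claim is that the expectation over the remaining coordinates is at least $-T$, where
$$
T=p^M\theta^{d-|I|}\sqrt{\rho(\mathcal A)\rho(\mathcal B)}.
$$
Use induction on $|\mathcal E\setminus I|$ and then on $|\mathcal A|+|\mathcal B|$. The claim is immediate if a set is empty or $|I|\ge d$. Otherwise, call a set *spread* if, for every nonempty $I'\subseteq\mathcal E\setminus I$, no assignment to the coordinates in $I'$ is shared by more than a fraction $Q^{-0.98|I'|}$ of its members.

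*Case 1: both sets are spread.* Let $\alpha\in\mathbb F_p^{\mathcal E\setminus I}$ have $j\ge1$ nonzero entries. On those $j$ coordinates, the matrix with entries $\omega^{\sum_e\alpha_e\langle h_e,\beta_e\rangle}$ has orthogonal rows and operator norm $Q^{j/2}$. The marginals of the uniform laws on $\mathcal A$ and $\mathcal B$ have squared Euclidean norm at most $Q^{-0.98j}$. Therefore
$$
\big|E[\omega^{\alpha\cdot\zeta}\mid\mathcal A\times\mathcal B]\big|\le Q^{-0.48j}.
$$
There are at most $(Np)^j$ such $\alpha$. By (4), these bounds sum to at most $\theta^j$.

Expand $D_t(\zeta_I,\cdot)$ in characters, with coefficients $\widehat D(\alpha)$. If $j\le d$, Lemma 1(a) applied to $I\cup\operatorname{supp}\alpha$ gives $|\widehat D(\alpha)|\le\widehat D(0)$. For every $\alpha$, $|\widehat D(\alpha)|\le p^M$. Hence
$$
E[D_t\mid\mathcal A\times\mathcal B]\ge\widehat D(0)\Big(1-\sum_{j=1}^d\theta^j\Big)-p^M\sum_{j>d}\theta^j\ge-p^M\theta^d,
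$$
which implies the claim.

*Case 2: one set, say $\mathcal A$, is not spread.* Some assignment to a set $I'$ of $j\ge1$ coordinates is shared by a fraction $\pi>Q^{-0.98j}$ of $\mathcal A$. Call this part $\mathcal A_1$. In the remaining coordinates it has density $Q^j\pi\rho(\mathcal A)$.

On $\mathcal A_1$, fixing $\beta_{I'}$ fixes $\zeta_{I'}$. Apply the induction hypothesis with $I\cup I'$, and average over $\beta_{I'}$ using concavity of the square root. The contribution of $\mathcal A_1\times\mathcal B$ is at least
$$
-Q^{-j}\theta^{-j}\sqrt{Q^j\pi}\;T=-\pi\,\theta^{-j}(Q^j\pi)^{-1/2}\,T\ge-\frac\pi2T.
$$
By induction, $(\mathcal A\setminus\mathcal A_1)\times\mathcal B$ contributes at least $-\sqrt{1-\pi}\,T\ge-(1-\pi/2)T$. Adding the two bounds proves the claim. ∎

#### Part 3: Types and data

We construct types indexed by $(t,\sigma,h)\in\mathbb F_p^2\times\{1,2\}\times\mathbb U^{\mathcal E}$. Every index has a *low decoy* $w^-$ and a *high decoy* $w^+$. An index with $t_1=t_2$ also has a *genuine* type $w^0$. None of these types depends on $\beta$.

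*Second stage.* The *record* at vertex $v$ lists $h_e$ for the three edges at $v$, together with $t_v$ if $v\in\{1,2\}$. Encode the possible records at $v$ injectively in the $v$-th block of $pQ^3$ consecutive outcome values, and let $Y_v$ be the code of the record. All codes are at most $y_0=pMQ^3/q\le\varepsilon/4$.

Put $Y_x=y_0$ for $M<x<r$. If $t_1=t_2$, all three types have $Y_r=y^*$. Otherwise $Y_r(w^-)=y_0$ and $Y_r(w^+)=1$. All these paths are nondecreasing.

*First stage: comparison blocks.* Represent each element of $\mathbb U$ by $J$ digits in $\{0,\dots,L-1\}$. For each edge $e$, each digit position, and each ordering $(v,v')$ of the endpoints of $e$, reserve $L-1$ consecutive instrument values, numbered $j=1,\dots,L-1$. At value $j$, the type takes treatment $v$ if that digit of $h_e$ is at least $j$, and $v'$ otherwise.

*First stage: final block.* Reserve $p$ further values, labeled $j\in\mathbb F_p$.

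- A genuine type takes treatment $r$ if $j=t_1$, and treatment $\sigma$ otherwise.
- A decoy with $t_1=t_2$ takes $r$ for every $j$.
- A decoy with $t_1\ne t_2$ takes treatment $2$ if $j=t_1$, treatment $1$ if $j=t_2$, and $\sigma$ otherwise.

This uses $s_0=3MJ(L-1)+p$ instrument values. We have $s_0\le s/4+p\le s$ and $s_0\le q^{1/2}$. At any remaining values the type repeats its last treatment. Its treatment changes at most $6MJ+4\le k$ times, so all constructed types lie in $\mathcal W_k^\uparrow$.

*Data.* Call $\beta$ *regular* if every $\beta_e$ is nonzero. In that case $\zeta$ is uniform when $h$ is. For regular $\beta$, draw $t_1=t_2$ and $\sigma$ uniformly, and draw $h$ uniformly subject to $g_v=0$ for all $v$. Let $f_\beta^0$ be the data of the resulting genuine types. Let $\bar f$ be the data of a decoy with uniform index and uniform sign. Define
$$
f_\beta=(1-1/q)f_\beta^0+(1/q)\bar f .
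$$
These are the data of a population $P_\beta$ on $\mathcal W_k^\uparrow$.

**Lemma 3.** Let $\beta$ be regular.

(a) Every population that generates $f_\beta$ satisfies $P(Y_r\ne y^*)\le q^{-1/2}$.

(b) With $(t,\sigma,h)$ uniform, $E[D_t f_{w^-}]=E[D_t f_{w^+}]=f_\beta^0$. Moreover, $E[D_tY_r(w^-)]\le\varepsilon/2$ and $E[D_t(1-Y_r(w^+))]\le\varepsilon/2$.

*Proof.* (a) Consider an arbitrary type whose observed pair lies in the support of $f_\beta^0$ at each of the first $s_0$ instrument values. By a union bound, the other types have probability at most $s_0/q\le q^{-1/2}$.

Fix an edge $vv'$ and a digit position, and consider $j=1$ in its two blocks. The type cannot choose the same endpoint in both, because the outcome there would have to encode a digit that is both positive and zero. So it chooses both endpoints. Hence its outcome at every vertex $v$ encodes a record satisfying $g_v=0$.

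Suppose the digit recorded at $v'$ exceeds the one recorded at $v$. Take $j$ equal to the larger digit in the block ordered $(v,v')$. Neither treatment then gives a pair in the support, a contradiction. Thus neighboring records agree.

Summing the equations $g_v=0$ now gives $t_1=t_2$. At $j=t_1$ in the final block, the only supported pair available to the type is treatment $r$ with outcome $y^*$.

(b) Condition on $(t,\sigma)$. By Lemma 1(b) and (c), the genuine population and the signed weights $D_t$ give the record at $v$ the same law. It is uniform subject to $g_v=0$. This law depends on $t$ only through $t_v$ when $v\in\{1,2\}$, and not at all otherwise. In both cases each of $t_1,t_2$ is uniform. In a comparison block, each entry of $f_w$ is a function of one record, so the data agree there.

In the final block it remains to compare the joint law of the chosen treatment $v$ and its label $t_v$. In both cases, treatment $r$ has probability $1/p$ and outcome $y^*$. For $v\in\{1,2\}$, the label $t_v=j$ never occurs. Each other label has probability $1/(2p)$ for genuine types and
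$$
\frac1{p^2}\Big(1+\frac{p-2}2\Big)=\frac1{2p}
$$
for decoys. This proves the first claim.

Finally, $Y_r(w^\pm)$ depends only on $t$, and $E[D_t\mid t]=1$. The two means are therefore at most $1/p+y_0$ and $1/p$. ∎

#### Part 4: A small program is informative for few $\beta$

Let $V$ be a lower program of size $m$. We use only that $V(f_w)\le Y_r(w)$ for each constructed type $w$.

Choose a minimizer $\mu(w)$ at each such $f_w$. Replace $\phi_i$ by its piecewise linear interpolant at the finitely many points $\mu_i(w)$, with value $+\infty$ outside their convex hull. By convexity this can only increase $V$, and it preserves the objective at each $\mu(w)$. We may therefore assume that the program is polyhedral with a compact domain. It is feasible at every $f_\beta$.

Let $\mathcal B$ be the set of regular $\beta$ with $V(f_\beta)>\varepsilon$. For $\beta\in\mathcal B$, linear programming duality gives a multiplier $\xi=\xi(\beta)$ such that the affine function
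$$
a_\beta(f)=\xi'Bf+\sum_i\min_u\{\phi_i(u)-(A'\xi)_iu\}
$$
satisfies $a_\beta(f_\beta)=V(f_\beta)$. Let $\Delta_i(u,\beta)$ be $\phi_i(u)-(A'\xi)_iu$ minus its minimum over $u$. It is nonnegative and convex in $u$. Put $\Delta_0(w)=Y_r(w)-\sum_i\phi_i(\mu_i(w))\ge0$. Since $A\mu(w)=Bf_w$,
$$
S(w,\beta):=Y_r(w)-a_\beta(f_w)=\Delta_0(w)+\sum_{i=1}^m\Delta_i(\mu_i(w),\beta)\ge0.\tag{5}
$$

*The signed mean of $S$ is negative.* By (5), $a_\beta(\bar f)\le1$. Hence $a_\beta(f_\beta^0)\ge\varepsilon-1/q\ge3\varepsilon/4$. Lemma 3(b) gives
$$
E_{t,\sigma,h}\big[D_t\,S(w^-,\beta)\big]\le-\varepsilon/4\qquad(\beta\in\mathcal B).\tag{6}
$$

*The function $S$ is bounded on low decoys.* The mean of $S(\cdot,\beta)$ under $P_\beta$ is at most $1-V(f_\beta)\le1$. Fix $(t,\sigma)$. The population $P_\beta$ contains the corresponding low decoys, with $h$ uniform, as a component of weight $1/(4p^2q)$. So $E_hS(w^-,\beta)\le4p^2q$.

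As a function of $h$, $S(w^-,\beta)$ is a sum of functions of single records. It thus has at most $MQ^3$ nonzero Fourier coefficients on $\mathbb U^{\mathcal E}$. Because $S\ge0$, each is bounded in modulus by $E_hS$. By (4),
$$
S(w^-,\beta)\le4p^2MQ^3q\le q^2.\tag{7}
$$

*Each term of (5) has an almost nonnegative signed mean.* Fix $(t,\sigma)$, an index $i\ge1$, and a level $\tau\ge0$. List the $Q^N$ values of $h$ in increasing order of $\mu_i(w^-)$. Pad the list with empty places to length $2^\kappa$, where $\kappa=\lceil N\log_2Q\rceil$.

By convexity, for each $\beta\in\mathcal B$ the set $\{h:\Delta_i>\tau\}$ is a disjoint union of an initial and a final segment of the list. It is therefore a disjoint union of dyadic intervals, with at most two of each length. For a dyadic interval $\mathcal A$, let $\mathcal B_{\mathcal A}$ be the set of $\beta$ that use it. Among intervals of one length, $\sum\rho(\mathcal A)\le1$ and $\sum\rho(\mathcal B_{\mathcal A})\le2$. The Cauchy–Schwarz inequality gives $\sum\sqrt{\rho(\mathcal A)\rho(\mathcal B_{\mathcal A})}\le\sqrt2$.

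Apply Lemma 2 to each $\mathcal A\times\mathcal B_{\mathcal A}$, sum over the $\kappa+1$ lengths, and use (4):
$$
E_{h,\beta}\big[\mathbb 1_{\mathcal B}\,\mathbb 1\{\Delta_i>\tau\}\,D_t\big]\ge-\sqrt2(\kappa+1)\,q^{-M/10^5}.
$$
The same bound holds for $\Delta_0$, for which the event is a single product set.

By (5) and (7), every term lies in $[0,q^2]$. Integrate over $\tau\in[0,q^2]$, sum the $m+1$ terms, and average over $(t,\sigma)$. Comparison with (6) yields
$$
\rho(\mathcal B)\le\frac4\varepsilon(m+1)\sqrt2(\kappa+1)\,q^{2-M/10^5}\le m\,q^{3-M/10^5}.
$$
For an upper program, repeat the argument with $1-Y_r$ and the high decoys.

By (3), the sets $\mathcal B$ of all programs in the collection have total density at most $1/q$. The irregular $\beta$ have density at most $N/Q\le1/2$. Some regular $\beta$ therefore lies outside all these sets. Its data $f_\beta$ satisfy (ii), and Lemma 3(a) gives (i). ∎

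### A.3 Proofs of Corollaries 1 and 2

Take $\varepsilon=(1-2\delta)/5$ and $y^*=1$. By Lemma 3(a), $V_*(f_\beta)\ge1-q^{-1/2}$ for every regular $\beta$.

*Corollary 1.* If $V$ has error at most $\delta$, then $V-\delta$ is a valid lower program of the same size. At every $f_\beta$ it reports at least $1-q^{-1/2}-2\delta>\varepsilon$. Theorem 1 gives $m_\delta\ge q^{-C}e^{cH}$.

In case (i), $H\ge\frac78k\log n$, and the factor $n^{-C}$ is absorbed once $k\ge k_0$. In case (ii), the formula for $H$ follows by substitution. Proposition 1 supplies both upper bounds. ∎

*Corollary 2.* Suppose $mK^2<q^{-C-2}e^{cH}$. The average $\bar V$ of $\lceil K^2q\rceil$ independent copies of $V$ is a program of size at most $q^{-C}e^{cH}$.

By Hoeffding's inequality, $|\bar V(f)-EV(f)|>\varepsilon$ has probability at most $2e^{-q\varepsilon^2/2}$ for each compatible $f$. The arrays $f_w$ of the constructed types and the arrays $f_\beta$ together number at most $7p^2Q^N=\exp O(q^{1/8}\log q)$. So some realization of $\bar V$ is within $\delta+\varepsilon$ of $V_*$ at all of them.

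For this realization, $\bar V-\delta-\varepsilon$ is at most $Y_r(w)$ at each constructed $f_w$. It exceeds $\varepsilon$ at every $f_\beta$. This contradicts Part 4 of the proof of Theorem 1. ∎

### A.4 Proof of Proposition 2

Proposition 1 gives size at most $n^33^n$. For the lower bound we use the theorem of Rothvoss (2017): for even $\nu$, any polyhedron that maps linearly onto the convex hull of the perfect matchings of the complete graph on $\nu$ vertices needs $2^{\Omega(\nu)}$ inequalities.

Let $\nu$ be the largest even integer not exceeding $n/2$. Consider treatment–outcome pairs $(x,j/n)$ with $x\le\nu$, $j\le3\nu/2$ and $j\ne x$. Such a pair *covers* the instrument values $x$ and $j$ if $j\le\nu$, and covers $j$ if $j>\nu$. In addition, every such pair covers all $z>3\nu/2$. Let $\mathcal D$ be the polytope of conditional probability arrays supported, at each $z$, on pairs that cover $z$. Let $\mathcal C\subseteq\mathcal D$ be the set of compatible arrays.

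A type with $f_w\in\mathcal D$ needs $\nu/2$ treatments to cover the values $\nu<z\le3\nu/2$. The other $\nu/2$ treatments must cover $1,\dots,\nu$, so they form a perfect matching. Every perfect matching arises in this way. For $z<z'\le\nu$, the indicator of the edge $zz'$ is
$$
f_w(z'/n,z\mid z)+f_w(z/n,z'\mid z).
$$
Thus $\mathcal C$ maps linearly onto the perfect matching polytope.

Let $f^1$ be the array in which everyone takes treatment $n$ and has outcome $1$. For $f'\in\mathcal D$, put $f=(1-1/n)f^1+f'/n$. This array is always compatible. To generate it, split the population into $n$ equal groups with $Y_n=1$. Group $z$ leaves treatment $n$ only at instrument value $z$, where it follows $f'(\cdot,\cdot\mid z)$.

In any population that generates $f$, at least a fraction $1-1/n$ has $Y_n=1$. Hence $V_*(f)\ge v_0:=1-1/n+1/n^2$. If equality holds, exactly a fraction $1/n$ has $Y_n=1/n$. These types never take treatment $n$, so all the others always do. The former then generate $f'$, and $f'\in\mathcal C$. Conversely, if $f'\in\mathcal C$, assigning $Y_n=1/n$ to a population that generates $f'$ attains $v_0$.

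For an exact linear program $V$ of size $m$, it follows that
$$
\mathcal C=\{f'\in\mathcal D:\ V((1-1/n)f^1+f'/n)\le v_0\}.
$$
This is the projection of a polyhedron with at most $m+n^3+1$ inequalities. Rothvoss's theorem gives $m\ge2^{\Omega(n)}$. ∎
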